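\documentclass[runningheads,orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mypar}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\slah}{\ensuremath{\mathsf{SLAH}}}
\newcommand{\slahg}[1]{\ensuremath{\mathsf{SLAH}[#1]}}
\newcommand{\qfpa}{\textsf{QFPA}}
\newcommand{\epa}{\textsf{EPA}}
\newcommand{\epad}{\textsf{EPAD}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\blk}{\mathtt{blk}}
\newcommand{\hls}{\mathtt{hls}}
\newcommand{\sta}{\mathtt{start}}
\newcommand{\fin}{\mathtt{end}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\Adm}{\mathtt{Adm}}
\newcommand{\Sum}{\mathtt{Sum}}
\newcommand{\Wf}{\mathtt{Wf}}
\newcommand{\Gen}{\mathtt{Gen}}
\newcommand{\Scale}{\mathtt{Scale}}
\newcommand{\Mul}{\mathtt{Mul}}
\newcommand{\Val}{\mathtt{Val}}
\newcommand{\Hop}{\mathtt{Hop}}
\newcommand{\Fail}{\mathtt{Fail}}
\newcommand{\Cex}{\mathtt{Cex}}
\newcommand{\supp}{\mathrm{supp}}

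\title{Deciding Separation Logic with Heap Lists of
Presburger-Constrained Chunk Sizes:\\ an NP/NEXP Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Heap Lists of Presburger-Constrained Chunk Sizes}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Memory allocators arrange memory as heap lists, that is, sequences of
adjacent chunks that store their own sizes. Su, Wu and Sighireanu studied
symbolic heaps with pointer arithmetic, memory blocks, and heap lists whose
chunk sizes lie between $2$ and a parameter. They showed that satisfiability
is NP-complete and that entailment with a quantifier-free consequent is
coNP-complete. We allow the chunk sizes to be constrained by an arbitrary
quantifier-free Presburger formula in the size and the parameters of the
list, and we allow the consequent to be a disjunction of quantifier-free
formulas. We prove that both problems remain decidable, and we determine
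their complexity for every finite set of constraints. If, for each
constraint, the relation between the parameters and the length of the list is
Presburger definable, then the problems are NP-complete and coNP-complete.
In every other case they are NEXP-complete and coNEXP-complete. A decidable
density condition on the chunk sizes tells the two cases apart. The lower
bound builds on the recent NEXP-hardness of existential Presburger arithmetic
with divisibility. Finally, satisfiability can become undecidable if chunk
sizes may depend on addresses, or if classical conjunction is added.
\end{abstract}

\section{Introduction}

\mypar{Context.}
Automated verification with separation logic~\cite{Reynolds} relies on
solvers for the satisfiability and entailment of \emph{symbolic
heaps}~\cite{BCO}. For low-level programs these solvers have to handle
arithmetic on addresses. Brotherston, Gorogiannis and Kanovich~\cite{BGK}
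introduced array separation logic, which has pointer arithmetic and memory
blocks, and showed that its satisfiability problem is NP-complete and its
quantifier-free entailment problem is in coNP. Kimura and Tatsuta~\cite{KT}
decided quantifier-free entailments with arrays, linked lists and disjunctive
consequents. Le~\cite{Le} found fragments with arrays and inductive
predicates for which satisfiability is decidable.

These procedures do not cover the \emph{heap lists} of memory
allocators~\cite{CDOY,WJNB}, in which the address of the next chunk is the
address of the current chunk plus the size stored there. Su, Wu and
Sighireanu~\cite{SWS} filled this gap with the logic \slah. Its inductive
predicate $\hls(x,y;v)$ describes a heap list from $x$ to $y$ in which every
chunk size $w$ satisfies $2\le w\le v$. Their main theorems state that
satisfiability is NP-complete and that entailment with a quantifier-free
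consequent is coNP-complete. To our knowledge, these are the most general
decidability results for heap lists so far.

\mypar{Motivation.}
The proofs in~\cite{SWS} are tied to the constraint $2\le w\le v$. They use
the fact that the \emph{summary} of the predicate, i.e., the relation between
$v$ and the length $y-x$, is definable in Presburger arithmetic. Allocators
impose many other constraints: sizes are aligned, or confined to a size
class, or all equal to a slot size chosen at run time. As soon as the lower
bound $2$ is replaced by a variable, the summary expresses divisibility and
is no longer Presburger definable. This leads to the following question:
\emph{for which constraints on chunk sizes are the two problems decidable,
and for which of them do the NP and coNP bounds survive?}

\mypar{Contribution.}
We answer this question for all \emph{chunk constraints}, by which we mean
quantifier-free Presburger formulas $C(w,\vec p)$ in the chunk size $w$ and
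the parameters $\vec p$ of the list. As in~\cite{SWS}, consequents are
quantifier-free, but we allow disjunctions of them. Call $C$ \emph{dense} if
there is a constant $K$ such that, whenever the least admissible size is
$\mu$, at least $\mu/K$ sizes up to $K\mu$ are admissible. We prove that the
two problems are complete for the following classes.
\begin{center}
\setlength{\tabcolsep}{1ex}
\begin{tabular}{|l|c|c|}
\hline
Chunk constraints & Satisfiability & Entailment\\
\hline\hline
a fixed finite set, all dense & NP & coNP\\
\hline
any other fixed finite set & NEXP & coNEXP\\
\hline
given in the input & NEXP & coNEXP\\
\hline
\end{tabular}
\end{center}
The theorems of~\cite{SWS} are one instance of the first row. Since
NP $\neq$ NEXP, that row cannot be extended to any further chunk constraint.
We also show that density is decidable and that it holds exactly when the
summary is Presburger definable. The coNP bound needs density only in the
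antecedent, and it comes from a single existential Presburger formula of
polynomial size.

We build on several known ideas. The encoding of separation and of
countermodels in arithmetic comes from~\cite{BGK}, and the use of summaries
for heap lists from~\cite{SWS}. Without parameters, a summary is a Kleene
star in the sense of Piskac and Kuncak~\cite{PK}; like them, we use the
exchange argument of Eisenbrand and Shmonin~\cite{ES}. That parametric
loops lead to divisibility is familiar from counter automata~\cite{HKOW}. Our
lower bound starts from the theorem of Barros, Cadilhac and
P\'erez~\cite{BCP} that existential Presburger arithmetic with divisibility
is NEXP-hard. It also follows their plan of first defining a doubly
exponential multiplier and then multiplying by sharing a quotient. Their
gadgets use exact divisibility. The new point is to carry out the plan with
the approximate divisibility that every non-dense constraint provides.

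\mypar{Organization.}
Section~\ref{sec:over} gives examples and outlines the proofs.
Section~\ref{sec:logic} defines the logic. Sections~\ref{sec:sat}
and~\ref{sec:ent} treat satisfiability and entailment, and
Section~\ref{sec:undec} treats two undecidable extensions. Proofs that are
not in the main text are given in full in the appendices.

\section{Motivating example and overview}\label{sec:over}

Each chunk constraint $C$ gives a predicate $\hls_C$, defined by the rules
\begin{align}
\hls_C(x,y;\vec p)&\Leftarrow x=y:\emp \label{eq:base}\\
\hls_C(x,y;\vec p)&\Leftarrow \exists w\cdot 2\le w\land C(w,\vec p):
\nonumber\\
&\qquad x\mapsto w\ast\blk(x+1,x+w)\ast\hls_C(x+w,y;\vec p). \label{eq:rec}
\end{align}
Here are some constraints, with parameters among $u$ and $v$.
\begin{center}
\setlength{\tabcolsep}{1ex}
\begin{tabular}{|l|l|c|}
\hline
Constraint & Meaning & Dense\\
\hline\hline
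$\top$, and $w\le v$ & the lists of \slah & yes\\
$w\le v\land w\equiv_4 0$ & aligned sizes & yes\\
$u\le w$ & every chunk fits a request of size $u$ & yes\\
$u\le w<2u$ & a geometric size class & yes\\
\hline
$\mathit{eq}$: $w=u$ & a pool of equal slots & no\\
$\mathit{rng}$: $u\le w\le v$ & a range chosen at run time & no\\
$\mathit{pad}$: $u\le w\le u+1$ & slots with optional padding & no\\
\hline
\end{tabular}
\end{center}
Entailments between such lists depend on non-linear facts. For instance,
\[
3\le u\land y=x+u+u+u:\hls_{\mathit{pad}}(x,y;u)\ \models\
\hls_{\mathit{eq}}(x,y;u)
\]
is valid, because two chunks are too short and three chunks leave no room for
padding. It fails if $u=2$ is allowed, as two chunks of size $3$ show.

The upper bounds for satisfiability rest on one observation: any heap list
can be replaced by one of the same length that uses only polynomially many
distinct chunk sizes. The summary is therefore expressible with divisibility.
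If the constraint is dense, then either the least size is bounded, or the
admissible sizes contain a long arithmetic progression. In both cases
divisibility can be eliminated.

If the constraint is not dense, then its parameters can be chosen so that the
small admissible sizes are finitely many linear functions of one variable
$u$, as for $\mathit{pad}$. The length of a list with few chunks is then
close to a multiple of $u$. This is weaker than divisibility: for
$\mathit{pad}$ and $u\ge 2$, every $n\ge u^2$ is a possible length. However,
the error is one-sided, so two opposite tests cancel it when $u$ is much
larger than the number of chunks. We use this to define exact multiplication
of doubly exponential numbers.

For entailment, we show that a countermodel is described by polynomially many
chunk boundaries of the antecedent. Between two such boundaries only the
summary matters, and it is needed only positively.

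\section{\slahg{\Gamma}, a separation logic fragment for constrained heap
lists}\label{sec:logic}

All variables range over $\NN=\{0,1,\dots\}$, intervals are sets of
integers, and numbers are written in binary. A \qfpa\ formula is a Boolean
combination of linear inequalities and linear congruences with integer
coefficients and constant moduli.

\begin{definition}[Chunk constraint, summary, density]
A \emph{chunk constraint} of arity $d$ is a \qfpa\ formula $C(w,\vec p)$ with
$\vec p=(p_1,\dots,p_d)$. Let
$\Adm_C(w,\vec p)\triangleq 2\le w\land C(w,\vec p)$. The set of
\emph{admissible sizes} is $S_C(\vec p)=\{w\in\NN\mid\Adm_C(w,\vec p)\}$.
\begin{itemize}
\item The \emph{summary} $\Sum_C(n,\vec p)$ holds iff $n$ is a sum of zero or
more elements of $S_C(\vec p)$, with repetitions allowed.
\item For an integer $K\ge1$, the constraint $C$ is \emph{$K$-dense} if, for
every $\vec p\in\NN^d$ with $S_C(\vec p)\ne\emptyset$,
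\[
|S_C(\vec p)\cap[0,K\mu]|\ \ge\ \mu/K,\qquad\text{where }
\mu=\min S_C(\vec p).
\]
It is \emph{dense} if it is $K$-dense for some $K$, and \emph{sparse}
otherwise.
\end{itemize}
\end{definition}

\begin{definition}[Syntax]
For a finite set $\Gamma$ of chunk constraints, the formulas $\varphi$ of
\slahg{\Gamma} are generated by
\[
\begin{array}{ll@{\qquad}r}
t&::=x\mid n\mid t+t&\text{terms}\\
\Pi&::=\top\mid\bot\mid t=t\mid t\ne t\mid t\le t\mid t<t\mid\Pi\land\Pi
&\text{pure formulas}\\
\Sigma&::=\emp\mid t\mapsto t\mid\blk(t,t)\mid\hls_C(t,t;\vec t\,)\mid
\Sigma\ast\Sigma&\text{spatial formulas}\\
\varphi&::=\exists\vec z\cdot\Pi:\Sigma&\text{formulas}
\end{array}
\]
where $n\in\NN$, $C\in\Gamma$, and the length of $\vec t$ is the arity of
$C$. In \slahg{\mathrm{all}}, each list atom carries an arbitrary chunk
constraint, which counts towards the size of the formula.
\end{definition}

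The logic \slah\ of~\cite{SWS} is \slahg{\{\top,\,w\le v\}}. A \emph{stack}
$s$ maps variables, and hence terms, to $\NN$. A \emph{heap} $h$ is a finite
partial function from $\NN$ to $\NN$. When $s$ is clear, we write $t$ for
$s(t)$.

\begin{definition}[Semantics]
Pure formulas depend only on the stack. The colon is read as conjunction and
$\exists$ as usual. For spatial formulas:
\begin{itemize}
\item $s,h\models\emp$ iff $\dom(h)=\emptyset$;
\item $s,h\models t\mapsto t'$ iff $\dom(h)=\{t\}$ and $h(t)=t'$;
\item $s,h\models\blk(t,t')$ iff $t<t'$ and $\dom(h)=[t,t')$;
\item $s,h\models\hls_C(t,t';\vec p)$ iff $\dom(h)=[t,t')$ and there are
$k\ge0$ and $t=b_0<\dots<b_k=t'$ with
$h(b_i)=b_{i+1}-b_i\in S_C(\vec p)$ for all $i<k$;
\item $s,h\models\Sigma_1\ast\Sigma_2$ iff $h$ is the disjoint union of heaps
$h_1,h_2$ with $s,h_i\models\Sigma_i$.
\end{itemize}
\end{definition}

The clause for $\hls_C$ is the least fixed point of the
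rules~(\ref{eq:base}) and~(\ref{eq:rec}). The $b_i$ are determined by $s$ and
$h$. We call them the \emph{boundaries} of the atom. For $i<k$, the interval
$[b_i,b_{i+1})$ is a \emph{chunk}, the cell $b_i$ is its \emph{header}, and
its other cells form its \emph{body}.

We ignore $\emp$ when we speak of the atoms of a formula. For an atom $a$,
let $\sta(a)$ be its first argument. Let $\fin(a)$ be $\sta(a)+1$ if $a$ is a
points-to atom, and the second argument of $a$ otherwise. The \emph{range} of
$a$ is $[\sta(a),\fin(a))$. For $\varphi\equiv\Pi:a_1\ast\dots\ast a_m$, let
$\Wf(\varphi)$ be the conjunction of $\Pi$, of $\sta(a)<\fin(a)$ for each
block atom, of $\sta(a)\le\fin(a)$ for each list atom, and of
\begin{multline*}
\sta(a_i)=\fin(a_i)\ \lor\ \sta(a_j)=\fin(a_j)\\
\lor\ \fin(a_i)\le\sta(a_j)\ \lor\ \fin(a_j)\le\sta(a_i)
\end{multline*}
for all $i<j$. The next fact is immediate from the semantics.

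\begin{proposition}\label{prop:local}
For quantifier-free $\varphi$, we have $s,h\models\varphi$ iff
$s\models\Wf(\varphi)$, the set $\dom(h)$ is the union of the ranges of the
atoms, and each atom holds on the restriction of $h$ to its range.
\end{proposition}

\section{Satisfiability problem of \slahg{\Gamma}}\label{sec:sat}

A formula is \emph{satisfiable} if it has a model $(s,h)$. Its existential
quantifiers do not affect satisfiability, so we drop them. This section
proves the following two theorems.

\begin{theorem}\label{thm:sat}
Let $\Gamma$ be a finite set of chunk constraints.
\begin{enumerate}
\item If every constraint in $\Gamma$ is dense, then satisfiability of
\slahg{\Gamma} is NP-complete.
\item Otherwise, it is NEXP-complete.
\item Satisfiability of \slahg{\mathrm{all}} is NEXP-complete. It reduces in
polynomial time to existential Presburger arithmetic if the input includes a
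binary number $K$ such that all its constraints are $K$-dense.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:crit}
A chunk constraint $C$ is dense iff $\Sum_C$ is definable in Presburger
arithmetic. This property of $C$ is decidable.
\end{theorem}

We write \epa\ for the existentially quantified \qfpa\ formulas, and \epad\
for their extension by divisibility atoms between linear terms.
Satisfiability of \epad\ was proved decidable by Lipshitz~\cite{Lipshitz} and
Bel'tyukov~\cite{Beltyukov}. We use four known results.
\begin{description}
\item[(F1)] Satisfiability of \epa\ is in NP (see~\cite{Haase}).
\item[(F2)] A satisfiable \epad\ formula $\Theta$ has a solution of bit
length at most $2^{\mathrm{poly}(|\Theta|)}$, so satisfiability of \epad\ is
in NEXP~\cite{LOW}.
\item[(F3)] Satisfiability of \epad\ is NEXP-hard under polynomial-time
many-one reductions~\cite[Theorem~1.1]{BCP}.
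\item[(F4)] A Presburger-definable subset of $\NN^k$ is effectively a finite
union of \emph{linear sets}
$\{\vec b+\sum_{j}\lambda_j\vec v_j\mid\lambda_j\in\NN\}$, where $\vec b$ and
the finitely many \emph{periods} $\vec v_j$ lie in $\NN^k$~\cite{GS}.
\end{description}
Facts (F2) and (F3) are stated over $\mathbb Z$ in the cited papers. They
transfer to $\NN$, even with divisibility applied only to variables: write
each integer as a difference of two natural numbers, and name the absolute
values of the arguments of each divisibility atom.

\subsection{Upper bounds}\label{ssec:upper}

By Proposition~\ref{prop:local}, $\varphi$ is satisfiable iff the following
formula is:
\begin{equation}\label{eq:abs}
\Wf(\varphi)\ \land\bigwedge_{\hls_C(t,t';\vec p)\text{ in }\varphi}
\Sum_C(t'-t,\vec p).
\end{equation}
It remains to express the summaries. Fix $C$. Let $e$ be the number of
inequalities in $\Adm_C$, and let $D$ be the product of its moduli, with
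$D=1$ if there are none. Put
\[
b=2\lceil\log_2D\rceil+20,\qquad r=2b(e+1).
\]
Both numbers are polynomial in the size of $C$.

\begin{lemma}[Few distinct sizes]\label{lem:few}
For all $\vec p$ and $k$, every sum of $k$ elements of $S_C(\vec p)$ is also
a sum of $k$ elements of $S_C(\vec p)$ that take at most $r$ distinct values.
\end{lemma}

Hence $\Sum_C(n,\vec p)$ is equivalent to the polynomial-size \epad\ formula
\begin{equation}\label{eq:epad}
\exists w_1,n_1,\dots,w_r,n_r\cdot\ n=\sum_{i=1}^r n_i\ \land\
\bigwedge_{i=1}^r\Bigl(n_i=0\lor\bigl(\Adm_C(w_i,\vec p)\land
w_i\mid n_i\bigr)\Bigr).
\end{equation}
For dense constraints, divisibility is not needed. The next lemma generalizes
the summary lemma of~\cite{SWS}.

\begin{lemma}[Summary of a dense constraint]\label{lem:dense}
Given $C$ and a binary number $K$ such that $C$ is $K$-dense, one can
construct in polynomial time an \epa\ formula that defines $\Sum_C$.
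\end{lemma}

Substituting~(\ref{eq:epad}), or the formula of Lemma~\ref{lem:dense},
into~(\ref{eq:abs}) gives all upper bounds of Theorem~\ref{thm:sat}, by (F2)
and (F1). NP-hardness holds for every $\Gamma$, because a conjunction of
equations $x+y+z=1$ encodes positive one-in-three satisfiability.

\subsection{Lower bound for sparse constraints}\label{ssec:lower}

For a set $F$ of pairs of natural numbers, write
$F(u)=\{\alpha u+\beta\mid(\alpha,\beta)\in F\}$. The first step isolates a
simple family inside any sparse constraint.

\begin{lemma}[Structure of sparse constraints]\label{lem:sparse}
A chunk constraint $C$ is sparse iff there are a finite non-empty set
$F\subseteq(\NN\setminus\{0\})\times\NN$ and a tuple $\vec\pi(u,v)$ of terms
such that, for all $u,v\in\NN$,
\begin{equation}\label{eq:family}
F(u)\ \subseteq\ S_C(\vec\pi(u,v))\ \subseteq\ F(u)\cup[v,\infty).
\end{equation}
Moreover, it is decidable whether $C$ is sparse.
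\end{lemma}

Fix a sparse $C$, with $F$ and $\vec\pi$ as in the lemma, and define
\[
\Gen(u,n)\triangleq\Sum_C(n,\vec\pi(u,n+1)).
\]
By~(\ref{eq:family}), $\Gen(u,n)$ holds iff $n$ is a sum of elements of
$F(u)$. A \emph{$\Gen$-formula} is an existentially quantified conjunction of
pure formulas and atoms $\Gen(t,t')$. Its satisfiability reduces in
polynomial time to that of \slahg{\{C\}}: replace each $\Gen(t,t')$ by the
spatial atom $\hls_C(x,x+t';\vec\pi(t,t'+1))$ with a fresh variable $x$. The
fresh variables can always be chosen so that the ranges are disjoint. It
therefore suffices to show that satisfiability of $\Gen$-formulas is
NEXP-hard.

Choose $(\alpha,\beta)\in F$ with $\beta/\alpha$ minimal, and put
$g(u)=\alpha u+\beta$. By~(\ref{eq:family}), $g(u)\ge2$. Choose an integer
$\Delta\ge1$ with $\alpha\beta'-\alpha'\beta\le\Delta$ for all
$(\alpha',\beta')\in F$. For each such pair,
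\[
\alpha(\alpha'u+\beta')=\alpha'g(u)+(\alpha\beta'-\alpha'\beta),
\qquad 0\le\alpha\beta'-\alpha'\beta\le\alpha'\Delta.
\]
Adding up these relations gives the second of the following two properties,
and the first is clear. We use no other property of $\Gen$.
\begin{description}
\item[(P1)] If $g(u)$ divides $n$, then $\Gen(u,n)$.
\item[(P2)] If $\Gen(u,n)$, then
$A\,g(u)\le\alpha n\le A\,(g(u)+\Delta)$ for some $A\in\NN$.
\end{description}
Let $\delta=\alpha(\Delta+1)+\Delta$ and $\gamma=1+\alpha+\Delta$. All these
constants depend only on $C$, so multiplication by them is repeated addition.
The first gadget forces one number to be much larger than another:
\[
u\ll U\ \triangleq\ \exists n\cdot\ 0<n\land\Gen(u,n)\land
\Gen(u+\Delta+1,n)\land\delta n\le U.
\]

\begin{lemma}[Separation]\label{lem:sep}
If $u\ll U$, then $u^2\le U$. For each $u$, the formula $u\ll U$ holds for
all sufficiently large $U$.
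\end{lemma}

\begin{proof}[of Theorem~\ref{thm:crit}]
Dense constraints have definable summaries by Lemma~\ref{lem:dense}, and
density is decidable by Lemma~\ref{lem:sparse}. Suppose that $C$ is sparse
and $\Sum_C$ is definable. Then $f(u)=\min\{U\mid u\ll U\}$ is a total
Presburger-definable function with $f(u)\ge u^2$. By (F4), its graph is a
finite union of linear sets. None of them has a period $(0,c)$ with $c>0$,
since $f$ is a function. Hence $f(u)=O(u)$, a contradiction.\qed
\end{proof}

The second gadget uses a pair $(T,N)$ to store the ratio $N/g(T)$, and
transfers this ratio to a pair of much smaller numbers. It has one more free
variable $H$, which is shared by all its occurrences:
\begin{align*}
\Scale(T,N;x,y)\triangleq{}&\gamma(x+y+H)\ll T\ \land\
\Gen(T+x,N+\alpha y)\ \land{}\\
&\exists T',N'\cdot\ T'+x=T\land N'+\alpha y=N\land\Gen(T',N').
\end{align*}

\begin{lemma}[Exact scaling]\label{lem:scale}
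Let $H\ge1$.
\begin{enumerate}
\item Let $N=\kappa\,g(T)$, where $\kappa\le H$ is a rational number with
$\alpha\kappa\in\NN$. Then $\Scale(T,N;x,y)$ implies $y=\kappa x$.
\item For all $\kappa,x\in\NN$, the formula
$\Scale(T,\kappa\,g(T);x,\kappa x)$ holds for all sufficiently large $T$.
\end{enumerate}
\end{lemma}

One pair $(T,N)$ can serve many occurrences of $\Scale$, and using it twice
squares the ratio. For $\nu\in\NN$, we define
\begin{align*}
\Lambda_\nu\triangleq{}&H_0=2\ \land\ \bigwedge_{i<\nu}H_i\ll H_{i+1}\ \land\
H=H_\nu\ \land\ N_0=2g(T_0)\ \land{}\\
&\bigwedge_{i<\nu}\bigl(\Scale(T_i,N_i;g(T_{i+1}),Y_i)\land
\Scale(T_i,N_i;Y_i,N_{i+1})\bigr),
\end{align*}
which stores the ratio $2^{2^\nu}$ in $(T_\nu,N_\nu)$, and
\begin{align*}
\Mul(x,y,z)\triangleq\exists T,N,N'\cdot\ &\Scale(T_\nu,N_\nu;g(T),N+N')\
\land{}\\
&\Gen(T,N)\land\Gen(T,N')\ \land{}\\
&\Scale(T,N;1,x)\land\Scale(T,N;y,z).
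\end{align*}
A \emph{quadratic system} $E$ is a conjunction of equations of the forms
$x=1$, $x+y=z$ and $xy=z$, whose variables do not occur in $\Lambda_\nu$. Let
$E_\nu$ be obtained from $\Lambda_\nu\land E$ by replacing each $xy=z$ with
$\Mul(x,y,z)$. After moving its quantifiers to the front, $E_\nu$ is a
$\Gen$-formula of size polynomial in $|E|+\nu$.

\begin{lemma}[Multiplication]\label{lem:mul}
If $E_\nu$ is satisfiable, then $E$ has a solution. If $E$ has a solution
with all values at most $2^{2^\nu}$, then $E_\nu$ is satisfiable.
\end{lemma}

\begin{lemma}\label{lem:quad}
From an \epad\ formula $\Theta$ one can compute in polynomial time a
quadratic system $E$ and a number $\nu$, in unary, with the following
properties. If $E$ has a solution, then $\Theta$ is satisfiable. If $\Theta$
is satisfiable, then $E$ has a solution with all values at most $2^{2^\nu}$.
\end{lemma}

By these two lemmas, $\Theta$ is satisfiable iff $E_\nu$ is. With (F3),
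satisfiability of \slahg{\{C\}} is NEXP-hard for every sparse $C$. Sparse
constraints exist, $w=u$ being one, so \slahg{\mathrm{all}} is NEXP-hard as
well. This completes the proof of Theorem~\ref{thm:sat}.

\section{Entailment problem of \slahg{\Gamma}}\label{sec:ent}

An instance of the entailment problem consists of a formula $\varphi$ and
quantifier-free formulas $\psi_1,\dots,\psi_k$. The question is whether
$\varphi\models\psi_1\lor\dots\lor\psi_k$, i.e., whether every model of
$\varphi$ satisfies some $\psi_j$. The problem studied in~\cite{SWS} has
$k=1$. We rename the bound variables of $\varphi$ apart and drop its
quantifiers.

\begin{theorem}\label{thm:ent}
Let $\Gamma$ be a finite set of chunk constraints.
\begin{enumerate}
\item If every constraint in $\Gamma$ is dense, then the entailment problem
of \slahg{\Gamma} is coNP-complete. It stays in coNP if the $\psi_j$ are
arbitrary quantifier-free formulas of \slahg{\mathrm{all}}.
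\item Otherwise, it is coNEXP-complete.
\item The entailment problem of \slahg{\mathrm{all}} is coNEXP-complete. Its
complement reduces in polynomial time to satisfiability of \epa\ if the input
includes a binary number $K$ such that all constraints of $\varphi$ are
$K$-dense.
\end{enumerate}
\end{theorem}

The lower bounds hold already for $k=1$. They follow from
Theorem~\ref{thm:sat}, since $\varphi$ is unsatisfiable iff it entails
$\bot:\emp$. For the upper bounds we construct a formula $\Cex$ that
describes a countermodel. Let $\varphi\equiv\Pi:a_1\ast\dots\ast a_m$.

\subsection{Describing a model of the antecedent}

In a model of $\varphi$, call a cell \emph{free} if it belongs to a block
atom of $\varphi$ or to a chunk body of a list atom of $\varphi$. We store
one large value $\omega$ in all free cells, where $\omega$ is a fresh
variable. Let $\mathtt{Fill}$ be the conjunction of $t<\omega$ over all terms
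$t$ that are the end of an atom of some $\psi_j$, or the right-hand side of a
points-to atom of some $\psi_j$.

Let $L=4k+1$. For each list atom $a\equiv\hls_C(t,t';\vec p)$ of $\varphi$,
take fresh variables $z^a_0,\dots,z^a_L$, called its \emph{marks}. They stand
for some of the boundaries of $a$. Let $\mathtt{Marks}$ be the conjunction,
over these atoms, of
\[
z^a_0=t\ \land\ z^a_L=t'\ \land\ \bigwedge_{i<L}\bigl(z^a_i\le z^a_{i+1}
\land\Sum_C(z^a_{i+1}-z^a_i,\vec p)\bigr).
\]
The formula $\Val(c,v)$ says that the cell $c$ is known to store $v$. It is
the disjunction of the following formulas:
\begin{itemize}
\item $c=t\land v=t'$, for each atom $t\mapsto t'$ of $\varphi$;
\item $t\le c<t'\land v=\omega$, for each atom $\blk(t,t')$ of $\varphi$;
\item for each atom $a\equiv\hls_C(t,t';\vec p)$ of $\varphi$ and each $i<L$,
\begin{multline*}
\Adm_C(z^a_{i+1}-z^a_i,\vec p)\ \land\\
\bigl((c=z^a_i\land v=z^a_{i+1}-z^a_i)\lor
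(z^a_i<c<z^a_{i+1}\land v=\omega)\bigr).
\end{multline*}
\end{itemize}
The formula $\Hop(c,c')$ says that $c'$ is known to be reachable from $c$ by
steps of the form $x\to x+h(x)$. It is the disjunction of $c=c'$ and the
following formulas:
\begin{itemize}
\item $c=t\land c'=t+t'$, for each atom $t\mapsto t'$ of $\varphi$;
\item $c=z^a_i\land c'=z^a_j$, for each list atom $a$ of $\varphi$ and all
$i<j\le L$.
\end{itemize}

\subsection{Refuting the consequent}

For a quantifier-free formula $\psi$, let $\mathtt{In}_\psi(c)$ be the \qfpa\
formula saying that $c$ lies in the range of an atom of $\psi$. Let
$\Fail(\psi)$ be the disjunction of the following formulas:
\begin{enumerate}
\item[(i)] $\neg\Wf(\psi)\ \lor\ \exists c\cdot
\neg(\mathtt{In}_\varphi(c)\leftrightarrow\mathtt{In}_\psi(c))$;
\item[(ii)] $\exists v\cdot\Val(t,v)\land v\ne t'$, for each atom
$t\mapsto t'$ of $\psi$;
\item[(iii)] for each atom $\hls_C(t,t';\vec p)$ of $\psi$,
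\begin{multline*}
\exists c_0,\dots,c_m,v\cdot\ c_0=t\ \land\ \bigwedge_{i<m}\Hop(c_i,c_{i+1})\
\land\ c_m<t'\ \land\\
\Val(c_m,v)\ \land\ \bigl(\neg\Adm_C(v,\vec p)\lor t'<c_m+v\bigr).
\end{multline*}
\end{enumerate}
Case (iii) says that a walk along the list of the consequent reaches a cell
that cannot be one of its headers. Finally, put
\[
\Cex\ \triangleq\ \Wf(\varphi)\land\mathtt{Fill}\land\mathtt{Marks}\land
\bigwedge_{j=1}^k\Fail(\psi_j).
\]

\begin{proposition}\label{prop:cex}
$\Cex$ is satisfiable iff $\varphi\not\models\psi_1\lor\dots\lor\psi_k$.
\end{proposition}

The formula $\Cex$ is computable in polynomial time. It is built by $\land$,
$\lor$ and $\exists$ from \qfpa\ formulas and from atoms $\Sum_C$, where $C$
occurs in $\varphi$. Replacing these atoms by~(\ref{eq:epad}) gives an \epad\
formula. Replacing them as in Lemma~\ref{lem:dense}, when it applies, gives
an \epa\ formula. Theorem~\ref{thm:ent} now follows from (F2) and (F1).

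\section{Undecidable extensions}\label{sec:undec}

A chunk constraint does not mention the address of the chunk, and a formula
describes each cell only once. Neither restriction can be dropped in general.

\begin{proposition}
Let $\mathtt{dbl}(x,y;p)$ be defined by the rules~(\ref{eq:base})
and~(\ref{eq:rec}), with the address-dependent condition $p+w=x$ in place of
$C(w,\vec p)$. Satisfiability of symbolic heaps with this predicate is
undecidable.
\end{proposition}

\begin{proof}
Write $u\mid_2v$ if $v=2^iu$ for some $i\ge0$. Pheidas~\cite{Pheidas} proved
that the existential theory of $(\NN;0,1,+,\mid_2)$ is undecidable. The
negation of $u\mid_2v$ is equivalent to
\[
v<u\ \lor\ (u=0\land v>0)\ \lor\ \exists v'\cdot(u\mid_2v'\land v'<v<2v').
\]
By passing to disjunctive normal form, we see that satisfiability is
undecidable for conjunctions of pure formulas and atoms $u\mid_2v$. Each
unfolding of $\mathtt{dbl}$ requires $x-p\ge2$ and doubles $x-p$. Thus
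$\mathtt{dbl}(p+2u,p+2v;p)$ holds on some heap iff $u\mid_2v$. Use one such
atom, with a fresh $p$, for each atom $u\mid_2v$. The fresh variables allow
the ranges to be disjoint.\qed
\end{proof}

\begin{proposition}
Let $\mathit{eq}$ be the constraint $w=u$. It is undecidable whether two
quantifier-free formulas of \slahg{\{\mathit{eq}\}} have a common model.
\end{proposition}

\begin{proof}
Let $u\ge2$, and consider the formulas
\[
\hls_{\mathit{eq}}(x,x+n;u)\qquad\text{and}\qquad
\blk(x,x+1)\ast\hls_{\mathit{eq}}(x+1,x+n;u+1).
\]
A common model requires $n\equiv0\pmod u$ and $n\equiv1\pmod{u+1}$. The least
natural number that satisfies both congruences is $u^2$. If $n>u^2$, then the
cell $x+u^2$ is a header of both lists, and it would store both $u$ and
$u+1$. If $n=u^2$, then no cell is a header of both lists, so a common model
exists. The pair therefore expresses $n=u^2$. Several such pairs, each with a
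fresh $x$, can be combined componentwise with $\ast$. By the identities
$(y+z)^2=y^2+2yz+z^2$ and $(y+2)^2=y^2+4y+4$, every Diophantine equation over
$\NN$ reduces to linear equations and squarings of numbers $u\ge2$.
Solvability of Diophantine equations is undecidable~\cite{Mat}.\qed
\end{proof}

\section{Conclusion}

We have classified satisfiability, and entailment with disjunctions of
quantifier-free consequents, for heap lists with quantifier-free Presburger
constraints on chunk sizes. The NP and coNP bounds of~\cite{SWS} hold exactly
for the dense constraints, which are those with a Presburger summary. Every
other constraint makes the problems NEXP-complete and coNEXP-complete. We
have not implemented the procedures. In the dense case an entailment needs a
single query to a solver for linear integer arithmetic, and it would be
useful to compare this with the enumeration of address orderings
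in~\cite{SWS}. Quantified consequents and free lists are not covered by our
results.

\appendix

\section{Summaries of list atoms}\label{app:sum}

We keep the numbers $e$, $D$, $b$ and $r$ of Section~\ref{ssec:upper}. Fix
$\vec p$. A \emph{zone} is a maximal set of numbers $w\in\NN$ on which each
of the $e$ inequalities of $\Adm_C(w,\vec p)$ has a constant truth value. As
$w$ grows, each inequality changes its truth value at most once. Hence zones
are intervals, and there are at most $e+1$ of them. Inside a zone,
admissibility depends only on $w\bmod D$.

A \emph{class} is the set of admissible sizes that have given truth values
for the inequalities and a given residue modulo $D$. At most $(e+1)D$ classes
are non-empty. Each of these is a finite or infinite arithmetic progression
with step $D$ inside one zone.

\subsection{Proof of Lemma~\ref{lem:few}}

Consider the finitely many multisets of $k$ admissible sizes that have the
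given sum. Order them lexicographically by their multiplicities, comparing
larger sizes first, and take the greatest one. We show that fewer than $2b$
distinct values of any zone $Z$ occur in it.

Call $w\in Z$ \emph{inner} if $w-D$ and $w+D$ belong to $Z$. Suppose that two
inner values $w<w'$ occur. Replace one copy of each by $w-D$ and $w'+D$. The
new sizes are admissible, the sum and the number of summands are unchanged,
and the multiset becomes greater. So at most one inner value occurs.

The other elements of $Z$ lie in at most two windows of the form $[a,a+D)$.
Suppose that $b$ distinct values of one window occur. Map each subset $X$ of
these values to the pair $(|X|,\sum_{w\in X}(w-a))$. There are at most
$(b+1)bD$ such pairs. We have $2^{b/2}\ge D$, and $2^{b/2}>b(b+1)$ since
$b\ge20$. Hence $2^b>(b+1)bD$, and two distinct subsets have the same pair.
Removing their intersection leaves disjoint non-empty sets $X$ and $Y$ with
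the same cardinality and the same sum. Say $\max(X\cup Y)\in Y$. Remove one
copy of each element of $X$ from the multiset, and add one copy of each
element of $Y$. The multiset becomes greater, a contradiction.

Thus each zone contributes at most $2(b-1)+1$ values, and the total is at
most $2b(e+1)=r$.\qed

\subsection{Proof of Lemma~\ref{lem:dense}}

Let $G=2K(e+1)D$, a number of polynomial bit length. Let
$\mathtt{Same}(a,a')$ be the \qfpa\ formula saying that each inequality of
$\Adm_C(w,\vec p)$ has the same truth value at $w=a$ and at $w=a'$. We omit
the argument $\vec p$, and define
\begin{align*}
\mathtt{Short}(n)\triangleq{}&\exists\vec k,\vec w\cdot\
n=\sum_{i=1}^rk_iw_i\land\bigwedge_{i=1}^r\bigl(k_i\le G^3\land
(k_i=0\lor\Adm_C(w_i))\bigr),\\
\mathtt{Small}(n)\triangleq{}&\exists w,q\cdot\ \Adm_C(w)\land w\le G\land
n=wq,\\
\mathtt{Long}(n)\triangleq{}&\exists a,\ell,q\cdot\ \Adm_C(a)\land
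\mathtt{Same}(a,a+D\ell)\ \land{}\\
&\qquad\qquad a\le G^2\ell\ \land\ G^2a\le q\ \land\ n=Dq.
\end{align*}
In each product $xy$ of two variables above, one factor $x$ is at most $G^3$.
Such a product has an \epa\ definition of polynomial size: write
$x=\sum_j2^jx_j$ and replace $xy$ by $\sum_j2^jy_j$, where
$0\le j\le\log_2G^3$ and
$(x_j=0\land y_j=0)\lor(x_j=1\land y_j=y)$ for each $j$. We claim that
$\Sum_C(n)$ is equivalent to
\begin{equation}\label{eq:dense}
\exists n',n''\cdot\ n=n'+n''\land\mathtt{Short}(n')\land
\bigl(n''=0\lor\mathtt{Small}(n'')\lor\mathtt{Long}(n'')\bigr).
\end{equation}

\mypar{Formula~(\ref{eq:dense}) implies $\Sum_C(n)$.}
Clearly $\mathtt{Short}$ and $\mathtt{Small}$ imply $\Sum_C$, and $\Sum_C$ is
closed under addition. Suppose that $\mathtt{Long}(n'')$ holds, with
witnesses $a,\ell,q$. Then $a,a+D,\dots,a+D\ell$ lie in one zone and are all
admissible. Put $k=D\lfloor q/a\rfloor\ge G^2$ and $j=q\bmod a$. Then
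$n''=ka+Dj$ and $j<a\le G^2\ell\le k\ell$. Write $j=j_1+\dots+j_k$ with
$0\le j_i\le\ell$. Then $n''=\sum_{i=1}^k(a+Dj_i)$ is a sum of admissible
sizes.

\mypar{$\Sum_C(n)$ implies formula~(\ref{eq:dense}).}
Write $n$ as a sum of $k$ admissible sizes. By Lemma~\ref{lem:few}, every sum
of at most $G^3$ admissible sizes satisfies $\mathtt{Short}$. This settles
the case $k\le G^3$. Suppose that $k>G^3$, and let $\mu=\min S_C(\vec p)$.

Among any $Q$ integers, some non-empty subfamily has a sum divisible by $Q$,
because two of the $Q+1$ prefix sums agree modulo $Q$. For $1\le Q\le G$,
remove such subfamilies from the summands until fewer than $Q$ remain. Let
$n'$ be the sum of the remaining summands and $n''$ the sum of the removed
ones. Then $\mathtt{Short}(n')$ holds, $Q$ divides $n''$, and
\[
n''\ge(G^3-G)\mu\ge G^3\mu/2.
\]
\begin{itemize}
\item If $\mu\le G$, take $Q=\mu$. Then $\mathtt{Small}(n'')$ holds.
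\item If $\mu>G$, take $Q=D$ and write $n''=Dq$. By $K$-density, some class
has at least $\mu/(K(e+1)D)=2\mu/G$ elements in $[0,K\mu]$. These elements
are $a,a+D,\dots,a+D\ell$, where $a\le K\mu$ and
$\ell\ge2\mu/G-1\ge\mu/G$. Hence $a\le KG\ell\le G^2\ell$. Since $G/2\ge KD$,
we also have $Dq\ge G^2KD\mu\ge G^2Da$. So $\mathtt{Long}(n'')$ holds.\qed
\end{itemize}

\section{Proof of Lemma~\ref{lem:sparse}}

\mypar{Condition~(\ref{eq:family}) implies that $C$ is sparse.}
Given $K$, choose $u>K|F|$, let $\mu=\min F(u)\ge u$, and choose $v>K\mu$.
Then $\mu$ is the least element of $S_C(\vec\pi(u,v))$. This set has at most
$|F|<\mu/K$ elements in $[0,K\mu]$. So $C$ is not $K$-dense.

\mypar{Pieces.}
Index the classes of Appendix~\ref{app:sum} by the pairs $i$ that consist of
truth values for the inequalities and a residue modulo $D$. Write
$S_i(\vec p)$ for the class with index $i$. The relation $w\in S_i(\vec p)$
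is Presburger definable. Take a non-empty set $I$ of indices, a subset
$I_0\subseteq I$, and an index $o\in I$. Consider the set of all tuples
$(\vec p,(a_i)_{i\in I},(\ell_i)_{i\in I_0})$ such that
\begin{itemize}
\item $S_i(\vec p)=\emptyset$ for $i\notin I$;
\item $S_i(\vec p)=\{a_i+Dq\mid0\le q\le\ell_i\}$ for $i\in I_0$;
\item $S_i(\vec p)=\{a_i+Dq\mid q\ge0\}$ for $i\in I\setminus I_0$;
\item $a_o\le a_i$ for all $i\in I$.
\end{itemize}
This set is Presburger definable, so by (F4) it is effectively a finite union
of linear sets. The linear sets obtained from all choices of $(I,I_0,o)$ are
the \emph{pieces}. There are finitely many pieces, and every $\vec p$ with
$S_C(\vec p)\ne\emptyset$ occurs in one of them.

On a piece, $\vec p$, $a_i$ and $\ell_i$ are affine functions, with
coefficients in $\NN$, of multipliers $\lambda_j$ that range freely over
$\NN$. Moreover, $a_o=\min S_C(\vec p)$. For such a function $f$, let
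$\supp(f)$ be the set of all $j$ such that $\lambda_j$ has a non-zero
coefficient in $f$. Call a piece \emph{thin} if there are $j^*\in\supp(a_o)$
and a set $J$ of multiplier indices, disjoint from $\supp(a_o)$, such that
for all $i\in I$,
\begin{equation}\label{eq:thin}
\supp(a_i)\cap J=\emptyset\ \Longrightarrow\
i\in I_0\ \text{ and }\ \supp(\ell_i)\cap(J\cup\{j^*\})=\emptyset.
\end{equation}
Whether a thin piece exists is decidable. The lemma thus follows from the two
implications below.

\mypar{If $C$ is sparse, then some piece is thin.}
For each $K\ge1$, choose $\vec p_K$ that violates $K$-density, and let
$\mu_K=\min S_C(\vec p_K)$. Then
\begin{equation}\label{eq:violate}
1\le|S_C(\vec p_K)\cap[0,K\mu_K]|<\mu_K/K,
\end{equation}
so $\mu_K\to\infty$. Pass to a subsequence on which all $\vec p_K$ come from
one piece, with multipliers $\vec\lambda^K$, and on which each ratio
$\lambda^K_j/\mu_K$ tends to a limit $\rho_j\in[0,\infty]$, where this is an
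interval of the extended reals. Let $J=\{j\mid\rho_j=\infty\}$.

Write $a_o=c_0+\sum_{j\in\supp(a_o)}c_j\lambda_j$. Since
$a_o(\vec\lambda^K)=\mu_K$, we have $\rho_j\le1$ for $j\in\supp(a_o)$, and
$\sum_{j\in\supp(a_o)}c_j\rho_j=1$. So $J$ is disjoint from $\supp(a_o)$, and
some $j^*\in\supp(a_o)$ has $\rho_{j^*}>0$.

Let $i\in I$ satisfy $\supp(a_i)\cap J=\emptyset$. Then
$a_i(\vec\lambda^K)/\mu_K$ is bounded, so
$a_i(\vec\lambda^K)+D\mu_K\le K\mu_K$ for large $K$. For these $K$, the class
$S_i(\vec p_K)$ has more than $\min(\ell_i(\vec\lambda^K),\mu_K)$ elements in
$[0,K\mu_K]$, where we read $\ell_i=\infty$ if $i\notin I_0$.
By~(\ref{eq:violate}), it follows that $i\in I_0$ and
$\ell_i(\vec\lambda^K)<\mu_K/K$. Hence $\rho_j=0$ for every
$j\in\supp(\ell_i)$. This proves~(\ref{eq:thin}).

\mypar{If some piece is thin, then~(\ref{eq:family}) holds for some $F$ and
$\vec\pi$.}
Set $\lambda_{j^*}=u$, set $\lambda_j=v$ for $j\in J$, and set the other
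multipliers to $0$. Then $\vec p$ becomes a tuple of terms $\vec\pi(u,v)$. If
$\supp(a_i)$ meets $J$, then $a_i\ge v$, so the class $i$ lies in
$[v,\infty)$. Let $I_1$ be the set of the remaining indices of $I$; it
contains $o$. For $i\in I_1$ we have $a_i=\alpha_iu+\beta_i$ with constants
$\alpha_i,\beta_i\in\NN$, and $\ell_i$ is a constant by~(\ref{eq:thin}).
Since $a_i\ge a_o$ for all $u$, we have $\alpha_i\ge\alpha_o\ge1$. Therefore
\[
F=\{(\alpha_i,\beta_i+Dq)\mid i\in I_1,\ 0\le q\le\ell_i\}
\]
satisfies~(\ref{eq:family}).\qed

\section{Proofs for the lower bound}

\subsection{Proof of Lemma~\ref{lem:sep}}

Put $W=g(u)$ and $W'=g(u+\Delta+1)=W+\alpha(\Delta+1)$. Then $W'>W+\Delta$
and $W'+\Delta=W+\delta$. Let $n$ witness $u\ll U$. By (P2), there are
$A,A'\in\NN$ with
\[
AW\le\alpha n\le A(W+\Delta),\qquad A'W'\le\alpha n\le A'(W+\delta).
\]
As $n>0$, we have $A\ge1$. So $A'W'\le A(W+\Delta)<AW'$, which gives
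$A\ge A'+1$. Then $(A'+1)W\le\alpha n\le A'(W+\delta)$, and hence
$W\le A'\delta$. It follows that
$\alpha\delta n\ge\delta A'W'\ge W^2\ge\alpha^2u^2$. Thus
$U\ge\delta n\ge u^2$.

Conversely, by (P1), $n=WW'$ is a witness for every $U\ge\delta WW'$.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}

\mypar{Part 1.}
Put $A_0=\alpha\kappa\in\NN$, $\varepsilon=\alpha^2(y-\kappa x)$ and
$Z=x+y+H\ge1$. For both signs, $\Gen(T\pm x,N\pm\alpha y)$ holds. Since
$g(T\pm x)=g(T)\pm\alpha x$, we have
\[
\alpha(N\pm\alpha y)=A_0\,g(T\pm x)\pm\varepsilon.
\]
Suppose that $\varepsilon\ne0$. Choose the sign for which $\pm\varepsilon<0$,
and let $W=g(T\pm x)$ for this sign. By (P2), there is $A\in\NN$ with
\[
AW\ \le\ A_0W-|\varepsilon|\ \le\ A(W+\Delta).
\]
The left inequality gives $A\le A_0-1$. The right one then gives
$W\le|\varepsilon|+A_0\Delta$. We also have
\[
W\ge\alpha(T-Z),\qquad
|\varepsilon|\le\alpha^2\max(y,\kappa x)\le\alpha^2Z^2,\qquad
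A_0\le\alpha Z.
\]
Hence $T\le Z+\alpha Z^2+\Delta Z\le\gamma Z^2$. But $\gamma Z\ll T$ implies
$T\ge\gamma^2Z^2$ by Lemma~\ref{lem:sep}, and $\gamma>1$. This contradiction
shows that $y=\kappa x$.

\mypar{Part 2.}
For $T\ge x$ we have $\kappa\,g(T)\pm\alpha\kappa x=\kappa\,g(T\pm x)$. So
$T'$ and $N'$ exist in $\NN$, and the two displayed $\Gen$ atoms of $\Scale$
hold by (P1). The first conjunct holds for all large $T$ by
Lemma~\ref{lem:sep}.\qed

\subsection{Proof of Lemma~\ref{lem:mul}}

Let $B=2^{2^\nu}$.

\mypar{From $E_\nu$ to $E$.}
Consider a solution of $E_\nu$. By Lemma~\ref{lem:sep}, $H\ge B$. We claim
that $N_i=2^{2^i}g(T_i)$ for all $i\le\nu$. This holds for $i=0$. If it holds
for some $i<\nu$, then Lemma~\ref{lem:scale}(1) gives
$Y_i=2^{2^i}g(T_{i+1})$ and $N_{i+1}=2^{2^i}Y_i$, so it holds for $i+1$. In
particular, $N_\nu=B\,g(T_\nu)$.

Take a conjunct $\Mul(x,y,z)$ with witnesses $T,N,N'$, and put $W=g(T)$. By
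Lemma~\ref{lem:scale}(1), $N+N'=BW$. The formula $\Scale(T,N;1,x)$ contains
$\gamma(1+x+H)\ll T$. Hence $T>\Delta B$, and so $W>\alpha\Delta B$. By (P2),
there are $A,A'\in\NN$ with
\begin{equation}\label{eq:two}
AW\le\alpha N\le A(W+\Delta),\qquad A'W\le\alpha N'\le A'(W+\Delta).
\end{equation}
Adding these gives $(A+A')W\le\alpha BW\le(A+A')(W+\Delta)$. So
$A+A'\le\alpha B$. If $A+A'\le\alpha B-1$, then the right inequality yields
$W\le(\alpha B-1)\Delta$, which is false. Thus $A+A'=\alpha B$, and both
lower bounds in~(\ref{eq:two}) are equalities. Therefore $N=\kappa\,g(T)$,
where $\kappa=A/\alpha\le B\le H$. Two more uses of Lemma~\ref{lem:scale}(1)
give $x=\kappa$ and $z=\kappa y$. Hence $z=xy$, and the solution satisfies
$E$.

\mypar{From $E$ to $E_\nu$.}
Start from a solution of $E$ with values at most $B$. We choose the other
variables in the following order.
\begin{enumerate}
\item Put $H_0=2$, choose $H_1,\dots,H_\nu$ by Lemma~\ref{lem:sep}, and put
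$H=H_\nu$.
\item For each equation $xy=z$, choose a large $T$ and put $N=x\,g(T)$ and
$N'=(B-x)\,g(T)$. Then $\Gen(T,N)$ and $\Gen(T,N')$ hold by (P1). The
formulas $\Scale(T,N;1,x)$ and $\Scale(T,N;y,z)$ hold by
Lemma~\ref{lem:scale}(2).
\item Choose a large $T_\nu$ and put $N_\nu=B\,g(T_\nu)$. By
Lemma~\ref{lem:scale}(2), the finitely many formulas
$\Scale(T_\nu,N_\nu;g(T),N+N')$ then hold.
\item For $i=\nu-1,\dots,0$, put $Y_i=2^{2^i}g(T_{i+1})$, choose a large
$T_i$, and put $N_i=2^{2^i}g(T_i)$. Since $N_{i+1}=2^{2^i}Y_i$, the two
$\Scale$ formulas of $\Lambda_\nu$ with index $i$ hold by
Lemma~\ref{lem:scale}(2).
\end{enumerate}
Each choice depends only on earlier ones, so we obtain a solution of
$E_\nu$.\qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Drop the quantifiers of $\Theta$, treat congruences as divisibility atoms,
and push negations to the atoms. As noted after (F4), we may assume that
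divisibility is applied only to variables. Every literal then has the form
$f\le f'$, $f\mid f'$ or $f\nmid f'$, where $f$ and $f'$ are linear terms
with coefficients in $\NN$. Using fresh variables $q,q',q''$ for each
literal, replace these three forms by
\begin{gather*}
f+q=f',\qquad\qquad qf=f',\\
(f=0\land f'=q+1)\ \lor\ (f'=qf+q'+1\land f=q'+q''+2),
\end{gather*}
respectively. The result is an equi-satisfiable positive Boolean combination
of polynomial equations.

For each equation $P=P'$, take fresh variables $d,d'$, impose $P+d=P'+d'$
instead, and call $d+d'$ its \emph{error}. The error is $0$ only if $P=P'$,
and it can be made $0$ in that case. Let the error of a conjunction be the
sum of the errors of its parts, and let the error of a disjunction be their
product. Require the error of the whole formula to be $0$. Finally, name every
subterm by a variable, build the constants from $1$ by doubling and addition,
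and write $x=0$ as $x+x=x$. This gives a quadratic system $E$ of polynomial
size that has a solution iff $\Theta$ is satisfiable.

Suppose that $\Theta$ is satisfiable, and take a solution as in (F2). It
extends to a solution of $E$ in polynomially many steps. Each new value is
$0$, or $1$, or at most an earlier value, or the sum or product of two
earlier values. A step thus at most doubles the largest bit length. So all
bit lengths are at most $2^\nu$, where $\nu$ is a fixed polynomial in
$|\Theta|$.\qed

\section{Proof of Proposition~\ref{prop:cex}}

For a heap $h$ and $c\in\dom(h)$, write $\mathit{next}(c)=c+h(c)$. Note that
$\mathit{next}(c)\ge c$.

\mypar{``Only if'' direction.}
Let $s\models\Cex$. We build a heap $h$ on the ranges of the atoms of
$\varphi$, which are disjoint by $\Wf(\varphi)$. Each points-to atom receives
its prescribed value. For a list atom $a$, we fill each interval
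$[z^a_i,z^a_{i+1})$ with a single chunk if its length is admissible for $a$.
Otherwise we fill it with any sequence of chunks of admissible sizes, which
exists by $\mathtt{Marks}$. All free cells receive $\omega$. Then
$s,h\models\varphi$, and all marks are boundaries. By construction,
\begin{itemize}
\item $\Val(c,v)$ implies $h(c)=v$, and
\item $\Hop(c,c')$ implies that $c'$ is obtained from $c$ by zero or more
applications of $\mathit{next}$.
\end{itemize}
Suppose that $s,h\models\psi_j$ for some $j$. Then case (i) of
$\Fail(\psi_j)$ is false by Proposition~\ref{prop:local}, and case (ii) is
false by the first item. Consider case (iii) for an atom
$\hls_C(t,t';\vec p)$. The iterates of $\mathit{next}$ from $t$ are first the
headers of this atom, then $t'$, and then, as far as they are defined,
addresses that are at least $t'$. Since $c_m$ is such an iterate and
$c_m<t'$, it is a header of this atom. So $v=h(c_m)$ lies in $S_C(\vec p)$
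and $c_m+v\le t'$. Thus case (iii) is false too, which contradicts
$s\models\Fail(\psi_j)$. Hence $(s,h)$ is a countermodel.

\mypar{``If'' direction.}
Let $(s,h)$ satisfy $\varphi$ and none of the $\psi_j$. Choose $\omega$ so
that $\mathtt{Fill}$ holds. Let $h'$ be obtained from $h$ by writing $\omega$
into every free cell. Then $s,h'\models\varphi$.

Suppose that $s,h'\models\psi_j$. The only cells whose contents matter for
this are the addresses of the points-to atoms of $\psi_j$ and the headers of
its list atoms. A header stores a value that is at most the end address of
its list. So, by $\mathtt{Fill}$, all these cells store values below $\omega$
in $h'$, and none of them was overwritten. As $\dom(h)=\dom(h')$, we get
$s,h\models\psi_j$, a contradiction. We may therefore assume that all free
cells of $h$ store $\omega$.

For each $j$, we now select some boundaries of the list atoms of $\varphi$.
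To \emph{expose} a cell of $\dom(h)$ means to select both ends of the chunk
of $\varphi$ that contains it, if there is such a chunk. If case (i) of
$\Fail(\psi_j)$ holds, we select nothing. Otherwise, by
Proposition~\ref{prop:local}, some atom of $\psi_j$ fails on its range, and
this range lies in $\dom(h)$. This atom is not a block atom.
\begin{itemize}
\item If the atom is $t\mapsto t'$, then $h(t)\ne t'$. We expose $t$.
\item Let the atom be $\hls_C(t,t';\vec p)$. Then $t<t'$. Call a cell
$c\in[t,t')$ \emph{good} if $h(c)\in S_C(\vec p)$ and
$\mathit{next}(c)\le t'$. Start from $t$, and apply $\mathit{next}$ as long
as the current cell is good. This walk is strictly increasing. It does not
reach $t'$, because the atom fails. So it stops at a cell $c<t'$ that is not
good. We expose $c$.

Each earlier cell of the walk stores a value of at most $t'<\omega$, so it is
not free. It is thus the address of a points-to atom of $\varphi$ or a header
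of a list atom of $\varphi$. Group the steps of the walk according to the
atom of $\varphi$ whose range contains their source. Ranges are intervals and
the walk is increasing. So there are at most $m$ groups, and the steps of
each group are consecutive. The group of a points-to atom is a single step.
The group of a list atom leads from one boundary of this atom to a later
boundary of the same atom. We select these two boundaries.
\end{itemize}
For each $j$, at most four boundaries of each list atom $a$ of $\varphi$ have
been selected. Together with $\sta(a)$ and $\fin(a)$, there are at most
$4k+2=L+1$ of them. Assign them to $z^a_0\le\dots\le z^a_L$, with repetitions
if necessary. The distance between two boundaries is a sum of admissible
sizes, so $\mathtt{Marks}$ holds.

No boundary lies strictly inside a chunk. Hence, if both ends of a chunk of
$a$ are selected, they are $z^a_i$ and $z^a_{i+1}$ for some $i$. It follows
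that $\Val(c,h(c))$ holds for every exposed cell $c$. Each group of steps is
an instance of $\Hop$, and trivial hops pad a walk to exactly $m$ hops. So,
for each $j$, one of the cases (i)--(iii) of $\Fail(\psi_j)$ holds. Since
$\Wf(\varphi)$ holds by Proposition~\ref{prop:local}, $\Cex$ is
satisfiable.\qed

\end{document}
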